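\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\B}{\mathbf}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Reduced rank regression at exponential confidence: optimal constants via adaptive nuclear norm penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Dong and Chan showed that the adaptive nuclear norm estimator predicts at the minimax rate, outside an event of exponentially small probability, when the signal is strong. We find the best constants in such a bound over all estimators, for Gaussian errors, proportionally growing dimensions, and a rank that may grow almost linearly. They are attained by adaptive nuclear norm penalization with new explicit weights. The resulting oracle inequality has leading constant one and needs no condition on the signal strength. The optimal constant undergoes a phase transition in the confidence level. Below a critical error exponent it is the chi-squared quantile suggested by counting parameters. Above that exponent it is strictly larger, because the noise can hide a signal of moderate size. By contrast, the shrinkage rule that minimizes the limiting loss has error exponent zero.
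\end{abstract}

\section{Introduction}

Let the $n\times q$ response matrix $\B Y$ and the fixed $n\times p$ design matrix $\B X$ be related by
\begin{equation}\label{model}
\B Y=\B X\B C+\B E,
\end{equation}
where the entries of $\B E$ are independent $N(0,\sigma^2)$ variables. We write $r(\cdot)$ for the rank and $d_i(\cdot)$ for the $i$th largest singular value, and put $r^*=r(\B C)$, $r_x=r(\B X)$ and $N=r_x+q$.

The adaptive nuclear norm (ANN) estimator of \citet{cdc} penalizes a weighted sum of the singular values of $\B{XC}$. Their main result, Theorem 4.3 in the arXiv version, gives for each $x>0$ a tuning under which
\begin{equation}\label{old}
\PP\{\|\B X\hat{\B C}-\B{XC}\|_F^2>\rho\,\sigma^2r^*N\}\le e^{-xN}.
\end{equation}
It requires $d_{r^*}(\B{XC})$ to exceed twice the threshold, and its constant $\rho$ is at least $8(1+\sqrt{2x})^2(\sqrt{r_x}+\sqrt q)^2/N$. We ask for the smallest $\rho$ that any estimator can achieve at a given exponent $x$, with no condition on the signal.

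Earlier results are of two kinds. The first kind gives finite-sample bounds without identifying the optimal constant. It includes the work on rank penalization by \citet{bsw}, \citet{giraud} and \citet{bw}, and the oracle inequalities with leading constant one of \citet{klt} and \citet{dalalyan}. The second kind gives exact constants for the limiting or the expected loss. \citet{dg} found the minimax risk of soft thresholding. For fixed rank, \citet{sn}, \citet{nadakuditi} and \citet{gd} found the shrinkage rule with the smallest limiting loss, which is $\sigma^2r^*N$ in the worst case. This does not answer our question: we show that this rule satisfies no bound of the form \eqref{old} uniformly over matrices of bounded rank. Large deviation criteria for estimators have a long history \citep{ps}, and \citet{mvs} study minimax quantiles, mainly up to constant factors. For spiked matrices, large deviations are known for the top eigenvalue \citep{maida} and eigenvector \citep{bg}, and error exponents are known for detection \citep{bdmn}. We know of no determination of the optimal exponent for estimation.

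We obtain the exact tradeoff between the multiple of $r^*N$ and the multiple of the log inverse failure probability in the prediction bound. Two ideas lead to it. First, a large error has two competing causes. The noise may be unusually large along the parameters of a strong signal, or it may push a moderate signal back into the bulk of the spectrum. Each cause gives a lower bound for all estimators. Second, if the slope of the optimal shrinkage rule is capped near the edge of the bulk, no other configuration is worse than these two. The capped rule is an ANN estimator and costs one singular value decomposition (SVD).

\section{Adaptive weights for matrix approximation}\label{sec2}

We begin with the $m\times q$ model $W=M+G$, where $N=m+q$ and $G$ has independent $N(0,1/N)$ entries. Put
\[
a=m/N,\qquad b=q/N,\qquad \tau=\sqrt a+\sqrt b,
\]
so that $\tau$ is the upper edge of the noise spectrum. For $y\ge\tau$ define
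\[
\eta_0(y)=y^{-1}\{(y^2-1)^2-4ab\}^{1/2},\qquad I(y)=\int_\tau^y\eta_0(v)\,dv,
\]
and set both functions to zero on $[0,\tau]$. A function applied to a matrix acts on its singular values. Then $\eta_0(W)$ is the optimal rule of \citet{gd}. Its infinite slope at $\tau$ makes it unreliable.

\begin{proposition}\label{prop:gd}
Let $M=0$ and let $m/q$ tend to a limit in $(0,\infty)$. For every fixed $\rho>0$, $\PP\{\|\eta_0(W)-M\|_F^2>\rho\}=e^{-o(N)}$.
\end{proposition}

We therefore cap the slope, as in the firm thresholding of \citet{gb}. For $0<s<1$ let
\begin{equation}\label{eta}
\eta_s(y)=\min\{\eta_0(y),\,(y-\tau)_+/s\}.
\end{equation}
The performance of this rule is governed by $\Lambda=\max(\Lambda_0,\Lambda_1)$, where
\begin{equation}\label{Lambda}
\begin{split}
\Lambda_0(s)&=-\tfrac12\log(1-s),\\
\Lambda_1(s)&=\frac{s\tau^2}{4(1-s)}+\frac12I\Big(\frac{\tau}{\sqrt{1-s}}\Big)+\frac14\log(1-s).
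\end{split}
\end{equation}
The first function is the chi-squared cumulant generating function and comes from strong signals. The second comes from hidden signals.

\begin{lemma}\label{lem:basic}
The function $y-\eta_s(y)$ is positive and decreasing on $[\tau,\infty)$. The functions $\Lambda_0$ and $\Lambda_1$ are strictly convex, and there is an $s_c\in(0,1)$ such that $\Lambda_0>\Lambda_1$ on $(0,s_c)$ and $\Lambda_0<\Lambda_1$ on $(s_c,1)$.
\end{lemma}

\section{Adaptive nuclear norm penalization in regression}\label{sec3}

Return to \eqref{model}, take $m=r_x$, and let $\B P$ project onto the column space of $\B X$. Define $\hat{\B C}_s$ as the minimizer of
\[
\tfrac12\|\B Y-\B{XC}\|_F^2+\lambda\sum_iw_id_i(\B{XC})
\]
given by Corollary 3.1 of \citet{cdc}, with
\[
\lambda=\sigma\sqrt N,\qquad w_i=\tilde y_i-\eta_s(\tilde y_i),\qquad \tilde y_i=\max\{\tau,\,d_i(\B{PY})/\lambda\}.
\]
That corollary states that, for non-decreasing weights, a global minimizer is obtained by replacing $d_i(\B{PY})$ with $\{d_i(\B{PY})-\lambda w_i\}_+$. Our weights are non-decreasing by Lemma \ref{lem:basic}, so
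\[
\B X\hat{\B C}_s=\lambda\,\eta_s(\B{PY}/\lambda).
\]
The estimator does not use the rank of $\B C$.

Let the columns of $\B U$ be an orthonormal basis of the column space of $\B X$. Then $W=\B U^\T\B Y/\lambda$ is sufficient and follows the model of Section \ref{sec2} with $M=\B U^\T\B{XC}/\lambda$. As $\B C$ ranges over the matrices of rank at most $r$, so does $M$. The prediction error equals $\sigma^2N\|\hat M-M\|_F^2$. Hence the design enters only through $r_x$.

\section{Error bounds and their optimality}\label{sec4}

We use two assumptions. The proofs are collected in the Appendix.

\begin{assumption}
The errors are independent $N(0,\sigma^2)$, with $\sigma$ known.
\end{assumption}
\begin{assumption}
As $N\to\infty$, the ratio $r_x/q$ tends to a limit in $(0,\infty)$, and the rank bound $r\ge1$ satisfies $r=o(N/\log N)$.
\end{assumption}

Nothing is assumed about the sizes or the spacing of the singular values of $\B{XC}$.

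\begin{theorem}\label{th:upper}
Suppose Assumptions 1--2 hold, and fix $s\in(0,1)$ and $\eps>0$. There is a $c>0$ such that, for all large $N$, all $\B C$ with $r(\B C)\le r$ and all $\delta\in(0,1)$,
\begin{equation}\label{main}
\begin{split}
\|\B X\hat{\B C}_s-\B{XC}\|_F^2\le{}&\min_{\B B}\Big\{\|\B{XB}-\B{XC}\|_F^2+\frac{2\Lambda(s)}s\,\sigma^2N\,r(\B B)\Big\}\\
&+\frac2s\,\sigma^2\log\frac1\delta+\eps\sigma^2rN
\end{split}
\end{equation}
with probability at least $1-\delta-e^{-cN^2}$.
\end{theorem}

For the converse, let $\pi\in[0,1]$ stand for the proportion of hidden components, and put
\[
\Lambda_\pi=(1-\pi)\Lambda_0+\pi\Lambda_1,\qquad \ell_\pi(s)=2\Lambda_\pi'(s),\qquad x_\pi(s)=s\Lambda_\pi'(s)-\Lambda_\pi(s).
\]

\begin{theorem}\label{th:lower}
Suppose Assumptions 1--2 hold, and fix $s\in(0,1)$ and $\eps>0$. Let $\pi$ be the limit of $j/r$ for some integers $0\le j\le r$. For all large $N$, every estimator $\hat{\B C}$ satisfies
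\[
\sup_{r(\B C)\le r}\PP\big[\|\B X\hat{\B C}-\B{XC}\|_F^2>\{\ell_\pi(s)-\eps\}\sigma^2rN\big]\ge\exp[-\{x_\pi(s)+\eps\}rN].
\]
Consequently, for every $s$ and every such sequence $r$, no estimator satisfies Theorem \ref{th:upper} with a constant smaller than $2\Lambda(s)/s$ by a fixed amount, even if it knows $r$.
\end{theorem}

We can now return to \eqref{old}. Let $\rho_N(x)$ be the infimum of those $\rho$ for which some estimator satisfies
\[
\sup_{r(\B C)\le r}\PP\{\|\B X\hat{\B C}-\B{XC}\|_F^2>\rho\,\sigma^2rN\}\le e^{-xrN}.
\]
Here the exponent is measured per unit of rank. Put
\[
Q(x)=\min_{0<s<1}\frac{2\{x+\Lambda(s)\}}s,\qquad \underline x=x_0(s_c),\qquad \overline x=x_1(s_c).
\]

\begin{corollary}\label{cor}
Suppose Assumptions 1--2 hold and fix $x>0$. Then $\rho_N(x)\le Q(x)+o(1)$, and this bound is achieved by $\hat{\B C}_s$ for a suitable $s$. If $r\to\infty$, or if $x\notin(\underline x,\overline x)$, then
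\[
\rho_N(x)=Q(x)+o(1).
\]
For $x\le\underline x$, $Q(x)$ is the root $\rho>1$ of $\rho-1-\log\rho=2x$. For $x>\underline x$ it is strictly larger than that root.
\end{corollary}

The root in the corollary is the answer for a linear model with $rN$ parameters. Thus the reduced-rank model behaves like a linear model of the same dimension up to the exponent $\underline x$, and is harder at large exponents.

When $r_x=q$ we have $2\Lambda_1(s)=\sqrt s/(1-\sqrt s)+\log(1-\sqrt s)$, which gives $s_c\approx0.216$, $\underline x\approx0.016$ and $\overline x\approx0.067$. Take rank one and failure probability $e^{-N/8}$. The constant of \citet{cdc} is then at least $36$. The optimal constant is about $2.22$, so the chi-squared value $1.88$ cannot be attained.

Outside Assumption 2 the estimator still has a bound of the form \eqref{old}, again with no condition on the signal.

\begin{proposition}\label{prop:finite}
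Under Assumption 1, for all dimensions and all $\B C$, with probability at least $1-\delta$,
\[
\|\B X\hat{\B C}_s-\B{XC}\|_F^2\le K_s\,\sigma^2\{(r^*+1)N+\log(1/\delta)\},
\]
where $K_s$ depends only on $s$.
\end{proposition}

\section{Discussion}

Theorems \ref{th:upper} and \ref{th:lower} identify the optimal pair of constants in \eqref{main} for every rank allowed by Assumption 2. One case of the quantile problem remains open. If $r$ stays bounded and $\underline x<x<\overline x$, only multiples of $1/r$ are available for $\pi$, and the two bounds on $\rho_N(x)$ need not meet. A data-dependent choice of $s$ may close this gap.

The optimal constants are asymptotic, and we give no rate for the remainder. We do not treat ranks proportional to $N$, unknown $\sigma$ or non-Gaussian errors. Finally, $\hat{\B C}_s$ thresholds exactly at the edge of the noise spectrum. It is designed for prediction, and we make no claim of rank consistency.

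\appendix
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{theorem}{0}
\section*{Technical details}

We work with $W=M+G$. Transposing if necessary, we take $m\ge q$. Put $u=1-s$ and $\Delta=a-b$. The constants $K$ and $c$ may depend on $s$, $\eps$ and the limit of $a$. All functions below are continuous in $a$, so its dependence on $N$ affects only the $o(1)$ terms.

Write $\eta_0(y)=y-\omega(y)/y$ for $y\ge\tau$. The function $\omega$ decreases from $\tau^2$ to $1$, and
\begin{equation}\label{omega}
\omega^2-\Delta^2=2y^2(\omega-1),\qquad -\frac{y\omega'}\omega=\frac{2(1-1/\omega)}{1-\omega/y^2}.
\end{equation}
The last expression is decreasing. Hence $\log\omega$ is convex in $\log y$, and $\eta_0'=1+(\omega/y^2)(1-y\omega'/\omega)$ decreases from $\infty$ to $1$.

For $z\ge\tau$ the equation $z^2=a/(1-t)+b/t$ has the roots
\[
t_\pm(z)=\{z^2-\Delta\pm z\eta_0(z)\}/(2z^2)\in(0,1).
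\]
Both equal $t_c=\sqrt b/\tau$ at $z=\tau$; $t_-$ decreases to $0$ and $t_+$ increases to $1$.

By the Marchenko--Pastur law, $N^{-1}\sum_{j\le q}\delta_{d_j(G)}$ is approximated by a measure $\mu$ with mass $b$, upper edge $\tau$ and $\int(z^2-v^2)^{-1}\mu(dv)=t_-(z)$. Also $d_k(G)-\tau\to0$ in probability when $1\le k=o(N)$. Put $h(z)=\int\log(1-v^2/z^2)\mu(dv)$. Then $h'(z)=2zt_-(z)-2b/z=\{\omega(z)-1\}/z$, so
\begin{equation}\label{Ih}
I(y)=\phi(y)-\phi(\tau),\qquad \phi(y)=y^2/2-\log y-h(y)\qquad(y\ge\tau).
\end{equation}
If $f$ is bounded, monotone and Lipschitz and $r(M)=o(N)$, then for large $N$
\begin{equation}\label{conc}
\PP\Big\{\Big|\frac1N\sum_jf(d_j(M+G))-\int f\,d\mu\Big|>\eps\Big\}\le e^{-cN^2}.
\end{equation}
Indeed, $M$ changes the sum by $O(r(M))$ by interlacing. The sum is an $O(\sqrt N)$-Lipschitz function of $G$, so Gaussian concentration applies.

\subsection*{Proof of Lemma \ref{lem:basic}}

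For $t>0$ and $z\ge\tau$ define
\[
J_0(t,z)=\tfrac12\{tz^2-b-b\log(tz^2/b)-h(z)\},\qquad J(t,z)=\min_{v\ge z}J_0(t,v),
\]
and let $J(0,z)=0$. We have $\partial_zJ_0=z\{t-t_-(z)\}$. So the minimum is attained at $z\vee v_t$, where $v_t^2=a/(1-t)+b/t$ for $t\le t_c$ and $v_t=\tau$ for $t\ge t_c$. It follows that $J$ is continuous at $t=0$ and
\begin{equation}\label{dJ}
\partial_tJ(t,z)=\tfrac12\{(z\vee v_t)^2-b/t\}\ge0.
\end{equation}
In particular, $J=-\frac a2\log(1-t)$ for $t\le t_-(z)$, and $J=J_0$ for $t\ge t_-(z)$.

\begin{lemma}\label{lem:Phi}
For $0\le s<1$ let $\Phi_s(z)=\max_{0\le t<1/u}\{\frac a2\log(1-ut)+J(t,z)\}$. The maximum is attained at $t^*=t_+(z/\sqrt u)/u$, and
\begin{equation}\label{Phi}
\Phi_s(z)=\frac{sz^2}{4u}+\frac12I(z)+\frac12I(z/\sqrt u)+\frac14\log u.
\end{equation}
Thus $\Phi_0=I$ and $\Phi_s(\tau)=\Lambda_1(s)$.
\end{lemma}

\begin{proof}
For $t\le t_-(z)$ the derivative in $t$ is $\frac a2\{1/(1-t)-u/(1-ut)\}\ge0$. For larger $t$ it is $\frac u2\{z^2/u-a/(1-ut)-b/(ut)\}$. This is concave and non-negative at $t_-(z)$, and its larger zero is $t^*$.

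For $s=0$ we get $\Phi_0(\tau)=0$ and $\Phi_0'=z(t_+-t_-)=\eta_0$, so $\Phi_0=I$. In general, substituting $t^*$ gives $\Phi_s(z)=\Phi_0(z/\sqrt u)+\frac12\{h(z/\sqrt u)-h(z)\}$. Now use \eqref{Ih}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
We have $y-\eta_s(y)=\max\{\omega(y)/y,\ y-(y-\tau)/s\}$, which gives the first claim. By the envelope theorem, with $t^*$ evaluated at $z=\tau$,
\begin{equation}\label{ell1}
2\Lambda_1'(s)=at^*/(1-ut^*).
\end{equation}
Hence $2u\Lambda_1'$ increases strictly in $s$ from $\sqrt{ab}<1$ to $\infty$, whereas $2u\Lambda_0'=1$. Both functions are therefore strictly convex. Their difference $\Lambda_1-\Lambda_0$ starts at zero, decreases, and then increases to $\infty$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:gd}}

Parts (ii) and (iii) of the next lemma follow the standard argument of \citet{bdg}.

\begin{lemma}\label{lem:noise}
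Let $y_j=d_j(G)$.
\begin{enumerate}
\item[(i)] For non-negative non-decreasing functions $f_j$, $\E\prod_jf_j(y_j)\le\prod_j\E f_j(y_1)$.
\item[(ii)] $\E e^{NI(y_1)}=e^{o(N)}$.
\item[(iii)] For fixed $k$ and $v>0$, $\PP(y_k\ge\tau+v)\ge\exp\{-NkI(\tau+2v)-o(N)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The joint density is proportional to $\prod_jy_j^{m-q}e^{-Ny_j^2/2}\prod_{i<j}(y_i^2-y_j^2)_+$. It is multivariate totally positive of order two. So an increasing and a decreasing function of the singular values have non-positive covariance \citep{dh,kr}.

Let $G'$ be an $(m-k)\times(q-k)$ submatrix of $G$. Given $y_1,\dots,y_k$, the remaining values have the law of the singular values of $G'$, tilted by the decreasing function $\prod_{i\le k<j}(y_i^2-y_j^2)_+$. Hence, for non-decreasing $f\ge0$,
\[
\E\{f(y_{k+1})\mid y_1,\dots,y_k\}\le\E f(d_1(G'))\le\E f(y_1).
\]
Successive conditioning proves (i).

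The density of $(y_1,\dots,y_k)$ is
\[
c_{N,k}\,H(y)\prod_{i<j\le k}(y_i^2-y_j^2)_+\prod_{i\le k}y_i^{N-2k}e^{-Ny_i^2/2},\quad H(y)=\E\prod_{i,j}\Big(1-\frac{d_j^2(G')}{y_i^2}\Big)_+.
\]
For fixed $y_i>\tau$ we have $N^{-1}\log H=\sum_ih(y_i)+o(1)$. The lower bound comes from the typical behaviour of $G'$. The upper bound comes from \eqref{conc}, after replacing $d_j(G')$ by $d_j(G')\wedge\tau$. Since $H\le1$ is monotone and $h$ is continuous with $h(\infty)=0$, the bound $N^{-1}\log H\le\sum_ih(y_i\vee\tau)+o(1)$ holds uniformly in $y$.

The density has mass at most one on $[\tau+\eps,\tau+2\eps]^k$ and mass $1-o(1)$ on $[\tau-\eps,\tau+\eps]^k$. Letting $\eps\to0$ gives $N^{-1}\log c_{N,k}=k\phi(\tau)+o(1)$. By \eqref{Ih}, the density of $y_1$ is at most $y^{-2}e^{-NI(y)+o(N)}$ uniformly on $[\tau,\infty)$, which proves (ii). Integration over $[\tau+v,\tau+2v]^k$ proves (iii).
\end{proof}

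\begin{proof}[Proof of Proposition \ref{prop:gd}]
For small $v$ we have $\eta_0^2(\tau+v)\ge cv$ and $I(\tau+2v)\le Kv^{3/2}$. Apply (iii) with $k=\lfloor\rho/(cv)\rfloor+1$, and then let $v\to0$.
\end{proof}

\subsection*{Proof of Theorem \ref{th:upper}}

We need three lemmas. The first shows that only hidden signals and very strong signals matter.

Put $z(y)=y-s\eta_s(y)$. Since $\eta_0$ is concave with infinite slope at $\tau$, there is a $y_s>\tau$ such that $z=\tau$ on $[\tau,y_s]$, while $z=y-s\eta_0(y)$ increases strictly to $\infty$ beyond $y_s$. In particular $0\le z'\le1$.

\begin{lemma}\label{lem:key}
For all $y\ge0$, with $z=z(y)$,
\[
\Phi_s(z\vee\tau)+\tfrac s2\eta_s^2(y)\le I(y)+\Lambda(s),\qquad I(z)+\tfrac s2\eta_s^2(y)\le I(y).
\]
Moreover, $I-\frac s2\eta_s^2$ is positive and non-decreasing on $(\tau,\infty)$.
\end{lemma}

\begin{proof}
We may take $y\ge\tau$. The derivative of $I(z)+\frac s2\eta_s^2(y)$ is $z'\eta_0(z)+(1-z')\eta_s(y)$. This is at most $\eta_0(y)$, and strictly smaller on $(\tau,y_s)$. The last two claims follow.

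For the first claim let $V(y)=\Phi_s(z(y))+\frac s2\eta_s^2(y)-I(y)$. Then $V(\tau)=\Lambda_1(s)$. As $y\to\infty$, \eqref{Ih} and \eqref{Phi} give
\[
V(y)=\frac{s\{y-\eta_s(y)\}^2}{2u}+\log\frac yz+\frac12\log u+o(1)\to\Lambda_0(s).
\]
It is thus enough to show that $V$ is first non-increasing and then non-decreasing, where the second phase may be empty.

On $(\tau,y_s)$ we have $V'=\eta_s-\eta_0\le0$. For $y>y_s$ we have $V'=\{\alpha(z)-\eta_0(y)\}z'$, where
\[
\alpha(z)=\Phi_s'(z)=\frac zu-\frac Tz,\qquad T=\frac{\omega_1+\omega_2}2,\qquad \omega_1=\omega(z),\quad\omega_2=\omega(z/\sqrt u).
\]
Let $y^*=z+s\alpha$ and $F(z)=\eta_0^2(y^*)-\alpha^2$. Since $\{v\ge\tau:v-s\eta_0(v)<z\}=[\tau,y)$,
\[
F(z)>0\iff y^*-s\eta_0(y^*)<z\iff y^*<y\iff V'(y)<0.
\]
So we must show that $\{F>0\}$ is an initial segment of $[\tau,\infty)$, possibly empty.

Put $\gamma=\alpha/z=1/u-T/z^2$ and $\beta=\eta_0(z)/z=1-\omega_1/z^2$. Then $\gamma$ increases with $z$, and $\gamma\ge\beta+s/u$ because $T\le\omega_1$.

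\emph{The range $\gamma\ge1/3$.} We use three identities, the last of which comes from \eqref{omega}:
\begin{gather*}
\eta_0^2(y^*)=y^{*2}-2+\Delta^2/y^{*2},\qquad y^{*2}-\alpha^2=2T-(1-s^2)T^2/z^2,\\
2T-2=\{\omega_1^2+u\omega_2^2-(1+u)\Delta^2\}/(2z^2).
\end{gather*}
With $e=(\omega_1-\omega_2)/(\omega_1+\omega_2)\ge0$ they give
\[
\frac{z^2F}{T^2}=\frac{(1+e)^2+u(1-e)^2}2-(1-s^2)-\frac{\Delta^2}{T^2}\Big\{1-\frac s2-\frac1{(1+s\gamma)^2}\Big\}.
\]
The first term increases with $e$, and $e$ decreases with $z$ because $\log\omega$ is convex in $\log z$. The factor $\Delta^2/T^2$ and the expression in braces are non-decreasing in $z$. The braces are also non-negative. Indeed, if $s\le1/2$ then $(2-s)(1+s\gamma)^2\ge(2-s)(1+2s/3)\ge2$. If $s\ge1/2$ then $\gamma\ge1$, and the same product is at least $9/4$. Hence $z^2F/T^2$ is non-increasing in this range.

\emph{The range $\gamma\le1/3$.} Here $s\le1/4$ and $\beta\le\gamma$. Put $D=\Delta/z^2$ and $\zeta=2\gamma+1-\beta=2/u-\omega_2/z^2$. By \eqref{omega},
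\[
u(\zeta^2-D^2)=2(\zeta-z^{-2}),\qquad (1-\beta)^2-D^2=2(1-\beta-z^{-2}).
\]
Subtracting gives $s(\zeta^2-D^2)=4\gamma(\gamma-\beta)$. Since $\zeta\ge1+s\gamma>|D|$,
\begin{align*}
\frac F{z^2}&=s\gamma(2+s\gamma)\Big\{1-\frac{D^2}{(1+s\gamma)^2}\Big\}-(\gamma^2-\beta^2)\\
&\le\frac s{4\gamma}\Big(1-\frac{D^2}{\zeta^2}\Big)\{4\gamma^2(2+s\gamma)-(\gamma+\beta)\zeta^2\}.
\end{align*}
For fixed $\gamma$, the product $(\gamma+\beta)(2\gamma+1-\beta)^2$ increases in $\beta\in[0,1/3]$. So the last braces are at most $\gamma\{4s\gamma^2-(1-2\gamma)^2\}\le0$, and $F\le0$ in this range.

If the second range is non-empty, it follows that $F\le0$ everywhere. Otherwise $z^2F/T^2$ is non-increasing everywhere. In both cases $\{F>0\}$ is an initial segment.
\end{proof}

The second lemma bounds a spherical integral. Its leading term is due to \citet{gm} for rank one, \citet{gh} for fixed rank and \citet{hk} for sublinear rank. We need to allow polynomially large eigenvalues, so we give a direct proof.

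\begin{lemma}\label{lem:sph}
Let $S$ be a $q\times q$ symmetric matrix with eigenvalues $z_j^2$, where $N^6\ge z_1\ge\dots\ge z_q\ge0$. Suppose that
\begin{equation}\label{bulk}
\frac1N\sum_j\log\Big[1-\frac{\{z_j\wedge(\tau+\eps)\}^2}{v^2}\Big]\ge h(v)-\eps\qquad\text{for all }v\ge\tau+2\eps.
\end{equation}
Put $k=\#\{j:z_j>\tau+\eps\}$ and $\bar z_i=z_i\vee(\tau+2\eps)$. If $1/u\ge t_1\ge\dots\ge t_r\ge0$ and $e_1,\dots,e_r$ is a uniformly distributed orthonormal frame, then
\[
\log\E\exp\Big(\frac N2\sum_it_ie_i^\T Se_i\Big)\le N\sum_{i\le r}J(t_i,\bar z_i)+\eps rN+Kr(r+k)\log N.
\]
\end{lemma}

\begin{proof}
By continuity assume $t_r>0$, and set $t_{r+1}=0$. Let $S_j$ be diagonal with entries $z_{j+1}^2,\dots,z_q^2$. For $j=r,\dots,0$ we prove the bound for $S_j$, with $\bar z_i$ replaced by $\bar z_{(i+j)\wedge(r+1)}$.

\emph{The case $j=r$.} Let $e$ be uniform on the unit sphere of $\mathbb R^d$ and let $A$ be positive definite. Then $\E(e^\T Ae)^{-d/2}=(\det A)^{-1/2}$. Maximizing $v^{d/2}\exp(-Nv/2)$ over $v>0$ gives
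\begin{equation}\label{sphere}
\log\E\exp(-\tfrac N2e^\T Ae)\le\tfrac d2\{\log(d/N)-1\}-\tfrac12\log\det A.
\end{equation}
Fix $i$ and let $v=\bar z_{r+1}\vee v_{t_i}$, so that $b\le t_iv^2\le N^K$. The matrix $t_i(v^2-S_r)+N^{-1}$ has its eigenvalues in $[N^{-1},N^K]$. Let $A$ be its compression to the orthogonal complement of $e_1,\dots,e_{i-1}$. By interlacing and \eqref{bulk},
\[
\log\det A\ge q\log(t_iv^2)+N\{h(v)-\eps\}-K(r+k)\log N.
\]
By \eqref{sphere}, the logarithm of the conditional expectation of the $i$th factor is at most $NJ(t_i,\bar z_{r+1})+\eps N+K(r+k)\log N$. Integrate out $e_r,\dots,e_1$ in turn.

\emph{From $j+1$ to $j$.} Put $\xi_i=\bar z_{(i+j)\wedge(r+1)}$. Compress $\sum_it_ie_ie_i^\T$ to the last $q-j-1$ coordinates. The compression is rotation invariant, and its non-zero eigenvalues $t_i'$ lie in $[t_{i+1},t_i]$. The deleted diagonal entry is $\sum_i(t_i-t_i')$. Also $R=\prod_i(t_i'/t_i)=1-\sum_ie_{i1}^2$ has the beta distribution with parameters $(q-j-r)/2$ and $r/2$. With $b'=(q-j-r-1)/N$ this gives $\E R^{-Nb'/2}\le N^{Kr}$.

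Condition on $t'$ and apply the induction hypothesis. It remains to bound $\sum_if_i$ uniformly in $t'$, where
\begin{align*}
f_i&=\tfrac12\xi_1^2(t_i-t_i')+\tfrac{b'}2\log(t_i'/t_i)+J(t_i',\xi_{i+1})\\
&=J(t_i,\xi_{i+1})+\int_{t_i'}^{t_i}\Big\{\frac{\xi_1^2}2-\frac{b'}{2t}-\partial_tJ(t,\xi_{i+1})\Big\}dt.
\end{align*}
By \eqref{dJ} the integrand is non-positive for $t\le b'/\xi_1^2$. For all $t$ it is therefore at most the non-negative function
\[
\partial_tJ(t,\xi_1)-\partial_tJ(t,\xi_{i+1})+\frac{b-b'}{2t}\,1\{t>b'/\xi_1^2\}.
\]
Integrate this function over all of $[t_{i+1},t_i]$ and sum over $i$. The sum telescopes, leaving $\sum_if_i\le\sum_iJ(t_i,\xi_i)+Kr(\log N)/N$. Each of the $r$ steps thus adds at most $Kr\log N$ to the bound.
\end{proof}

The third lemma lets us cap the signal. Put $\psi(y)=y-\eta_s(y)$, so that $\eta_s(W)-M=G-\psi(M+G)$.

\begin{lemma}\label{lem:cap}
Let $r(M)\le r$, and let $M'$ be obtained by capping the singular values of $M$ at $\kappa\ge0$. With $K$ depending only on $s$,
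\[
\|\psi(M+G)-\psi(M'+G)\|_F\le K\sqrt r\,\min[1,\{1+d_1(G)\}^2/\kappa].
\]
\end{lemma}

\begin{proof}
Extend $\psi$ to an odd function, and replace each matrix by its symmetric dilation. We have $|\psi'|\le1/s$, and \eqref{omega} gives $|\psi'(y)|\le6/y^2$ for large $|y|$, uniformly in $a$. Thus $|\psi'(y)|\le K/(1+y^2)$ and $\psi(\pm\infty)=0$. The point $(y-\mathrm i)^{-1}$ traverses a circle with speed $1/(1+y^2)$. So $|\psi(y)-\psi(y')|\le K|(y-\mathrm i)^{-1}-(y'-\mathrm i)^{-1}|$.

Expanding in the two eigenbases, the norm in the lemma is at most $K\|R-R'\|_F$, where $R=(M+G-\mathrm i)^{-1}$ and $R'=(M'+G-\mathrm i)^{-1}$. Finally,
\[
R-R'=(1-RG)\{(M-\mathrm i)^{-1}-(M'-\mathrm i)^{-1}\}(1-GR').
\]
This has rank at most $2r$ and operator norm at most $2\min[1,\{1+d_1(G)\}^2/\kappa]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $L=\|\eta_s(W)-M\|_F^2$ and $\theta_i=d_i(M)$. Outside an event of probability $e^{-cN^3}$ we have $d_1(G)\le N$, and then $L\le KN^3$. By Lemma \ref{lem:cap}, capping $M$ at $N^5$ then changes $L$ by $O(1/N)$. Capping does not increase the right side of \eqref{main}, so we may assume $\theta_1\le N^5$.

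Let $y_j=d_j(W)$. Let $\Omega$ be the event that $y_1\le N^6$ and that \eqref{bulk} holds with $y_j$ in place of $z_j$. The sum in \eqref{bulk} and $h(v)$ both increase to zero with $v$, so it suffices to control finitely many $v$. Hence \eqref{conc} gives $\PP(\Omega^c)\le e^{-cN^2}$.

Put $Z=W-s\eta_s(W)$, whose singular values are $z_j=z(y_j)\le y_j$. On $\Omega$, Lemma \ref{lem:sph} applies to $S=Z^\T Z$. Writing $\E_0$ for expectation under $M=0$,
\begin{equation}\label{tilt}
\E(e^{NsL/2};\Omega)=\E_0\Big[\exp N\Big\{\langle Z,M\rangle-\frac u2\sum_i\theta_i^2+\frac s2\sum_j\eta_s^2(y_j)\Big\};\Omega\Big].
\end{equation}
By invariance we may replace $M$ by $\sum_i\theta_ig_ie_i^\T$, where $(g_i)$ and $(e_i)$ are independent uniform frames, independent of $W$.

\emph{The left frame.} Given its predecessors, $g_i$ is uniform on the unit sphere of a space of dimension $d\in[m-r,m]$. Each coordinate $v$ has density at most $\sqrt d\,(1-v^2)^{(d-3)/2}$. Let $w$ be a vector and let $a\le\nu\le N^K$. Use $\|w\||v|\le\|w\|^2/(2\nu)+\nu v^2/2$ and maximize over $1-v^2>0$. This bounds the logarithm of the conditional expectation of $e^{N\langle w,g_i\rangle}$ by
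\[
\tfrac N2\{\|w\|^2/\nu+\nu-a-a\log(\nu/a)\}+Kr\log N.
\]
Fix $0\le r_0\le r$. Put $u_i=u$ for $i\le r_0$ and $u_i=1$ for $i>r_0$. Take $w=\theta_iZe_i$, $\nu=a+u_i\theta_i^2$ and $t_i=\theta_i^2/\nu$. The $t_i$ are non-increasing and less than $1/u_i$, and the bound becomes
\[
\tfrac N2\{t_ie_i^\T Se_i+u_i\theta_i^2+a\log(1-u_it_i)\}+Kr\log N.
\]

\emph{The right frame.} Apply Lemma \ref{lem:sph}. By Lemma \ref{lem:Phi}, $\frac a2\log(1-u_it_i)+J(t_i,\bar z_i)$ is at most $\Phi_s(\bar z_i)$ for $i\le r_0$, and at most $I(\bar z_i)$ for $i>r_0$. Replacing $\bar z_i$ by $z_i\vee\tau$ costs at most $K\eps$. Now apply Lemma \ref{lem:key} to each $i\le r$, and recall that $r\log N=o(N)$. For large $N$, \eqref{tilt} is at most
\[
\exp N\Big\{r_0\Lambda(s)+\frac s2\sum_{i>r_0}\theta_i^2+K\eps r\Big\}\cdot\E_0\exp\Big\{N\sum_{j\le r}I(y_j)+\sum_{j>r}f(y_j)\Big\}.
\]
Here the $K$ multiplying $\eps$ does not depend on $\eps\le1$, and
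\[
f(y)=\tfrac12Ns\,\eta_s^2(y)+Kr\log N\cdot1\{y>\tau+\eps\}.
\]

\emph{The singular values.} By Lemma \ref{lem:noise}(i) and (ii), the last expectation is at most $e^{o(rN)}\{\E_0e^{f(y_1)}\}^q$. We claim that $\E_0e^{f(y_1)}\to1$.

Fix a small $\eps'\le\eps$. For $y>\tau+\eps'$, Lemma \ref{lem:key} gives $f(y)\le NI(y)-cN$. By Lemma \ref{lem:noise}(ii), this range contributes $o(1)$. Near the edge we use the small deviation inequality of \citet{lr} for the largest Wishart eigenvalue. For bounded $m/q$ it states that
\[
\PP\{d_1(G)\ge\tau+v\}\le K\exp(-Nv^{3/2}/K)\qquad(0\le v\le1/K).
\]
For $\eps'$ small enough it follows that
\[
\E_0\{e^{f(y_1)}-1;\ y_1\le\tau+\eps'\}\le K\int_0^{\eps'}Nv\,e^{Nv^2/(2s)-Nv^{3/2}/K}dv=O(N^{-1/3}).
\]
This proves the claim, so the last expectation is $e^{o(rN)}$.

Markov's inequality now gives, with probability at least $1-\delta-e^{-cN^2}$,
\[
L\le\sum_{i>r_0}\theta_i^2+\frac{2\Lambda(s)}sr_0+\frac{2\log(1/\delta)}{sN}+K\eps r.
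\]
Choose the non-random $r_0$ that minimizes the right side. The Eckart--Young theorem and a rescaling of $\eps$ give \eqref{main}.
\end{proof}

\subsection*{Proof of Theorem \ref{th:lower}}

We first treat hidden signals.

\begin{lemma}\label{lem:hide}
Let $1\le j=o(N)$ and $\eps>0$. There is a prior on matrices of rank at most $j$ under which, for large $N$, every possibly randomized estimator satisfies
\[
\PP[\|\hat M-M\|_F^2>j\{\ell_1(s)-\eps\}]\ge\exp[-jN\{x_1(s)+\eps\}].
\]
\end{lemma}

\begin{proof}
Fix $z>\tau$ close to $\tau$. Write $\approx$ for equality up to $O(z-\tau)+o(1)$. Let $t=t_+(z/\sqrt u)/u$ and $\theta^2=at/(1-ut)$. Then
\[
tz^2-b=u\theta^2,\qquad t(a+u\theta^2)=\theta^2,
\]
and $\theta^2\approx\ell_1(s)$ by \eqref{ell1}. The prior is $M=\sum_{i\le j}g_ie_i^\T$, with independent $g_i\sim N(0,\theta^2I_m/m)$ and $e_i\sim N(0,I_q/q)$. Let $\PP$ be the joint law of these vectors and $W$.

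We construct a second law $\mathbb Q$, under which $W$ is pure noise. Choose $k$ with $j=o(k)$ and $k=o(N)$. Let $W$ have the law of $G$ conditioned on an event of probability $1-o(1)$ on which, uniformly, $d_1$ and $d_k$ approach $\tau$ and the empirical measure approaches $\mu$. Let $\Pi$ project onto the top $k$ right singular vectors of $W$, and put
\[
\Sigma_0=(Nt)^{-1}(z^2-W^\T W)^{-1},\qquad \Sigma=\Sigma_0+(1-\tr\Sigma_0)\Pi/k.
\]
Since $\tr\Sigma_0=t_-(z)/t+o(1)<1$, we have $\Sigma\succeq\Sigma_0$, $\tr\Sigma=1$ and $d_1(\Sigma)=O(1/k)$. Given $W$, draw independent pairs with
\[
e_i\sim N(0,\Sigma),\qquad g_i\mid e_i\sim N(tWe_i,\,tI_m/N).
\]

The following moments are under $\mathbb Q$, given $W$. From $\tr\{\Sigma(z^2-W^\T W)\}\approx b/t$ we get
\[
\E g_i^\T We_i=t\,\E\|We_i\|^2\approx u\theta^2,\qquad \E\|g_i\|^2\approx\theta^2.
\]
The pair $(g_i,e_i)$ is centred Gaussian, and its covariance has bounded trace and operator norm $O(1/k)$. So $\|g_i\|^2$ and $\|e_i\|^2$ have variance $O(1/k)$, and $\E|\langle g_i,g_{i'}\rangle\langle e_i,e_{i'}\rangle|=O(1/k)$ for $i\ne i'$. Thus $\|M\|_F^2/j-\E\|g_1\|^2\to0$ in $L^1$.

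If $\|\Gamma\|_F=1$, then $g_i^\T\Gamma e_i$ has mean $O(k^{-1/2})$ and variance $O(k^{-2})$. Hence $\E\langle\Gamma,M\rangle^2=O(j^2/k)=o(j)$. Take $\Gamma$ proportional to $\hat M$ and use $\|\hat M-M\|_F^2\ge\|M\|_F^2-\langle\Gamma,M\rangle^2$. For $z-\tau$ small enough, the event $\mathcal A$ in the lemma then has $\mathbb Q(\mathcal A)\to1$, uniformly over estimators.

The Kullback--Leibler divergence has contributions from the $e_i$, from the $g_i$ given the $e_i$, and from the likelihood ratio of $W$. Using $\det\Sigma\ge\det\Sigma_0$, we find that $\mathrm{KL}(\mathbb Q\|\PP)/(jN)$ is at most, up to $O(z-\tau)+o(1)$,
\[
\tfrac12\{b\log(tz^2/b)+h(z)\}-\tfrac a2\log(1-ut)+(\tfrac12-u)\theta^2=\tfrac s2\theta^2-\Phi_s(z)\approx x_1(s).
\]
The lemma follows from $\mathbb Q(\mathcal A)\log\{1/\PP(\mathcal A)\}\le\mathrm{KL}(\mathbb Q\|\PP)+\log2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
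We send the other $r-j$ components to infinity, as in the lower bound of \citet{dg}. Consider the prior
\[
M=\begin{pmatrix}\kappa I_{r-j}+A_1&A_2\\A_3&M'+A_3(\kappa I_{r-j}+A_1)^{-1}A_2\end{pmatrix}.
\]
The $A_i$ have independent $N(0,\nu^2)$ entries, and $M'$ is drawn independently from the prior of Lemma \ref{lem:hide} for the lower right block. If $j=0$, take $M'=0$. By the Schur complement formula, $r(M)\le r$.

Fix $N$ and $\nu$, and let $\kappa\to\infty$. The correction to $M'$ tends to zero almost surely. Deleting it changes $M$ by a vanishing amount, and changes the joint law of $(A_1,A_2,A_3,M',W)$ by a vanishing amount in total variation. So it suffices to bound the Bayes probability in the model without the correction.

In that model, $A=(A_1,A_2,A_3)$ and $M'$ are independent given $W$. The posterior of $A$ is spherical Gaussian in dimension $d=(r-j)(N-r+j)$, with variance tending to $1/N$ as $\nu\to\infty$. By Anderson's inequality, in this limit the squared error on these three blocks exceeds $d/(uN)$ with conditional probability at least
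\[
\PP(\chi_d^2>d/u)=\exp\{-d\,x_0(s)+o(d)\}.
\]
Note that $1/u=\ell_0(s)$; if $j=r$ this factor is omitted. The lower right block of $\hat M$ is a randomized estimator of $M'$, to which Lemma \ref{lem:hide} applies. Its dimensions differ from $m$ and $q$ by $o(N)$, which does not affect the constants. Multiplying the two probabilities proves the inequality.

For the last assertion choose $\pi\in\{0,1\}$ with $\Lambda_\pi(s)=\Lambda(s)+o(1)$. Then $\ell_\pi(s)=2\{\Lambda(s)+x_\pi(s)\}/s+o(1)$. Apply \eqref{main} with $\B B=\B C$ and $\log(1/\delta)=\{x_\pi(s)+2\eps\}rN$. With a smaller constant and $\eps$ small, this contradicts the inequality just proved.
\end{proof}

\subsection*{Proof of Corollary \ref{cor}}

\begin{proof}
For the upper bound take $\B B=\B C$ and $\delta=e^{-xrN}/2$ in Theorem \ref{th:upper}, noting that $rN=o(N^2)$.

Each $x_\pi$ increases continuously and strictly from $0$ to $\infty$. Choose $(\pi,s)$ with $x_\pi(s)=x$ and $\Lambda_\pi(s)=\Lambda(s)$, as follows. If $x\le\underline x$, take $\pi=0$. If $x\ge\overline x$, take $\pi=1$. Otherwise take $s=s_c$ and solve for $\pi$; when $r\to\infty$, any $\pi$ is a limit of ratios $j/r$. In each case $\ell_\pi(s)=2\{x+\Lambda(s)\}/s\ge Q(x)$. Apply Theorem \ref{th:lower} at $s'<s$ and let $s'\to s$ to obtain the lower bound.

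Finally, the root of $\rho-1-\log\rho=2x$ is the minimum of $2\{x+\Lambda_0(s)\}/s$. The minimizer is unique and solves $x_0(s)=x$. It satisfies $\Lambda(s)=\Lambda_0(s)$ if and only if $x\le\underline x$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:finite}}

\begin{proof}
Lemma \ref{lem:cap} with $\kappa=0$ gives
\[
\|\eta_s(W)-M\|_F\le K\sqrt{r^*}+D/s,\qquad D^2=\sum_j\{d_j(G)-\tau\}_+^2.
\]
The Gaussian bound $\PP\{d_1(G)>\tau+v\}\le e^{-Nv^2/2}$ \citep[Lemma 3]{bsw} gives $\E D^2\le2q/N\le1$. Since $D$ is the Frobenius distance from $G$ to an operator norm ball, it is $1$-Lipschitz. Hence $D\le1+\{2\log(1/\delta)/N\}^{1/2}$ with probability at least $1-\delta$.
\end{proof}

\end{document}
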